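# Nested Saturated Path-Constrained MDPs: Discounted Planning Under Qualitative Branching-Time Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Saturated Path-Constrained Markov Decision Processes (SPC MDPs) maximize discounted reward subject to a list of "until" properties that must hold with probability 0 or 1. Feasible instances are known to have computable valid $\epsilon$-optimal policies. This paper extends that theorem to arbitrarily nested constraints built from Boolean connectives, linear temporal logic, and the quantifiers "surely", "possibly", "almost surely" and "with positive probability". For explicitly given finite MDPs with rational data, we decide feasibility, compute the exact optimal value, decide whether it is attained, and construct valid $\epsilon$-optimal policies that use finite memory and a clock. The running time is polynomial in the MDP and doubly exponential in the constraint, and the decision problems are 2EXPTIME-complete. The result also improves on reward-free work: satisfiability of this logic over countable Markov chains, previously placed in 3NEXPTIME $\cap$ co-3NEXPTIME, is 2EXPTIME-complete.

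## Introduction

Markov Decision Processes (MDPs) let a designer ask for high expected reward, but many systems must also meet requirements that no reward can offset. Sprauel, Teichteil-Königsbuch, and Kolobov (2014) modeled this with SPC MDPs, whose policies must give each of several "until" properties probability 0 or 1. Their main theorem says that every feasible instance has a valid $\epsilon$-optimal policy, which dynamic programming can find. Later work on discounted planning allows richer properties of individual executions. A separate line of research handles *branching-time* requirements, which nest guarantees inside one another, but it does not optimize discounted reward.

We extend the theorem to the logic that combines CTL\* with the qualitative fragment of PCTL\*. It can express requirements such as "whenever a fault occurs, the policy is already committed either to an almost-sure repair or to a shutdown on every execution".

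A two-state MDP shows why new policies are needed. In the initial state, action *stay* earns 1, and action *exit* earns 0 and leads to an absorbing, rewardless state labeled *done*. The SPC constraint "almost surely reach *done*" is handled by exiting with a small constant probability. That policy violates "*surely* reach *done*", since it allows an execution that stays forever. It also violates "with positive probability, stay forever while always having a chance to exit next", which requires exit probabilities that are positive but summable. A nested formula can raise obligations of all these kinds after every history, and one policy must meet them together.

This paper makes the following contributions, for explicitly given finite MDPs with rational data:

- We show that every feasible nested qualitative constraint admits valid $\epsilon$-optimal policies with finite memory and a clock. We compute them, compute the exact optimal value, and decide whether an optimal policy exists (Theorem 5).
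- We show that the decision problems are 2EXPTIME-complete, and EXPTIME-complete if each quantifier directly governs a bounded number of temporal operators (Theorem 6). The dependence on the MDP is a polynomial whose degree does not depend on the constraint.
- We remove an exponential from the best bounds known to us for two reward-free problems: controller synthesis for qualitative PCTL\*, and satisfiability of the combined logic (Theorem 6 and Corollary 1).

## Background

**Markov Decision Processes.** An MDP is a tuple $M=\langle\mathcal S,\mathcal A,\mathcal R,\mathcal T,s_0,\gamma\rangle$ of finite state and action sets, rewards $\mathcal R(s,a)$, transition probabilities $\mathcal T(s,a,s')$, an initial state, and a discount factor $0<\gamma<1$. Every state has an available action. Numbers are rational and written in binary, and $|M|$ is the length of the explicit description. The case $\gamma=0$ reduces to this one by starting in a fresh copy of $s_0$ and setting all other rewards to 0.

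A policy $\pi$ maps histories $s_0a_0\dots s_t$ to distributions over actions. Its expected discounted reward is $V^\pi$. The histories of positive probability are the *nodes* of the *tree* of $\pi$. A *branch* is an infinite path $w=h_0h_1\dots$ from the root, and $\Pr_h$ is the distribution of branches conditioned on passing through $h$. Branches carry the usual topology, in which two branches are close if they share a long prefix.

**Stochastic Model-Checking.** State formulas $\varphi$ and path formulas $\psi$ are built from Boolean functions $f$ on $\mathcal S$:

$$\varphi::=f\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf E\psi\mid\mathsf P_{>0}\psi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi .$$

Here $\mathsf X$ and $\mathsf U$ are the "next" and "strong until" of linear temporal logic (LTL), from which $\mathsf F$ (eventually) and $\mathsf G$ (always) are derived. The formula $\mathsf E\psi$ holds at node $h$ if some branch through $h$ satisfies $\psi$ from $h$ on. The formula $\mathsf P_{>0}\psi$ holds at $h$ if such branches have positive probability under $\Pr_h$. The duals are $\mathsf A\psi=\neg\mathsf E\neg\psi$ and $\mathsf P_{=1}\psi=\neg\mathsf P_{>0}\neg\psi$. All quantifiers refer to the tree of the same policy.

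The *width* $\ell$ of $\varphi$ is the largest number of temporal operators that lie under one quantifier but not under a quantifier nested in it. We write $N=|\varphi|2^{\ell}$.

**Automata and Games.** An infinite sequence of priorities from $\{1,\dots,d\}$ satisfies the *parity condition* if the largest priority occurring infinitely often is even. We use three known results.

*Fact 1 (Vardi and Wolper 1994).* Let $\psi$ be an LTL formula with at most $\ell$ temporal operators. The *type* $\tau(x)$ of an infinite word $x$ records the truth values, at its first position, of $\psi$, of each until subformula, and of each $\chi$ such that $\mathsf X\chi$ is a subformula. There are at most $2^{\ell+1}$ types. The expansion laws of LTL give a function $\mathrm{pre}$ with $\tau(ax)=\mathrm{pre}(a,\tau(x))$ for every letter $a$. The words of any given type are accepted by a nondeterministic Büchi automaton with $2^{O(\ell+1)}$ states.

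*Fact 2 (Muller and Schupp 1995).* Consider trees labeled by an alphabet $\Lambda$, in which each node has one or two children as specified by its label. An alternating parity automaton with $n$ states has an equivalent nondeterministic parity automaton with $2^{\mathrm{poly}(n)}$ states and $\mathrm{poly}(n)$ priorities. It can be built in time $\mathrm{poly}(|\Lambda|)2^{\mathrm{poly}(n)}$.

*Fact 3.* In a finite parity game, each player has a positional strategy that wins on that player's whole winning region (Emerson and Jutla 1991). Moreover, given $n$ and $d$, one can build in time $\mathrm{poly}(n)2^{O(d)}$ a finite linear order $\mathbb L$ with relations $\succ_1,\dots,\succ_d$ such that:

- $x'\ge x\succ_c y\ge y'$ implies $x'\succ_c y'$.
- In a graph with at most $n$ vertices and edge priorities in $\{1,\dots,d\}$, every cycle has even top priority iff some map $\mu$ into $\mathbb L$ has $\mu(v)\succ_c\mu(v')$ on every edge $(v,v')$ of priority $c$.

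These maps are the succinct progress measures of Jurdziński and Lazić (2017). Their statement for vertex priorities gives this one by subdividing edges.

## Nested Saturated Path-Constrained MDPs

**Definition 1 (Nested SPC MDP).** *A nested SPC MDP is a pair $\langle M,\varphi\rangle$ of an MDP and a state formula. A policy is* valid *if $\varphi$ holds at the root of its tree. The instance is* feasible *if it has a valid policy. Its* value *is then $V^*=\sup\{V^\pi:\pi\text{ valid}\}$.*

The constraints remain saturated, in that probabilities are compared only with 0 and 1. With arbitrary thresholds, feasibility is undecidable already for PCTL (Brázdil et al. 2006).

**Related models.** Discounted reward has been optimized under reachability constraints (Savas et al. 2021), LTL constraints (Kalagarla, Jain, and Nuzzo 2020), and $\omega$-regular promises that must be kept almost surely (Hahn et al. 2024). Savas et al. also characterize when an optimal policy exists. From this literature and from SPC MDPs we take the idea of optimizing within the feasible region while postponing obligations. Sure constraints have been combined with other payoffs (Almagor, Kupferman, and Velner 2016; Yamauchi and Tei 2026). None of these models nests the four quantifiers.

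The closest reward-free result for MDPs is due to Brázdil, Forejt, and Kučera (2008). They nest $\mathsf P_{>0}$ and $\mathsf P_{=1}$, without $\mathsf E$ or $\mathsf A$, and obtain one-counter policies. Their problem is 2EXPTIME-complete when path properties are Büchi automata, which gives 3EXPTIME when they are LTL formulas. Berthon, Guha, and Raskin (2020) allow all four quantifiers in MDPs, but without nesting.

Fournier and Gimbert (2018) study the same logic as we do. They decide its satisfiability in 3NEXPTIME $\cap$ co-3NEXPTIME, and in 3EXPTIME without $\mathsf E$ and $\mathsf A$. They describe the latter bound as optimal, but to our knowledge no hardness beyond 2EXPTIME was proved.

Our proofs borrow several further ideas. Fournier and Gimbert witness positive probabilities by closed sets of branches that have positive measure below each of their nodes. Our restart game adapts the jumping game of Bojańczyk, Gimbert, and Kelmendi (2017). Growing time windows were used to reconcile sure and almost-sure goals by Berthon, Randour, and Raskin (2017). Exploiting the backward recurrence of LTL truth values in probabilistic verification goes back to Courcoubetis and Yannakakis (1995). The main new ingredient is the certificate of Lemma 1. It stores one set of types per subformula, rather than a set of states of a determinized automaton, and this saves an exponential.

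The following theorem relates the two models. All proofs appear in the Complementary Proofs section.

**Theorem 1.** *1. Every SPC MDP is a nested SPC MDP of width at most 1.*

*2. There is a feasible nested SPC MDP with two states and width 1 in which every valid policy uses infinitely many different action distributions.*

The second part is an observation of Brázdil et al. (2006). It shows that policies that are stationary on a finite augmented state space no longer suffice.

## Example Nested SPC MDP Scenario

Consider the fire-surveillance drone of Sprauel, Teichteil-Königsbuch, and Kolobov (2014), which earns reward by patrolling. An SPC MDP can forbid some zones and make others mandatory. An operator might also require

$$\mathsf{AG}(\mathit{low}\to\mathsf F\,\mathit{base})\ \wedge\ \mathsf{AG}\big(\mathit{fire}\to(\mathsf P_{=1}\mathsf F\,\mathit{survey}\ \vee\ \mathsf P_{=1}\mathsf F\,\mathit{relay})\big).$$

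The first conjunct says that a drone with a low battery returns on every execution. It cannot rely on retrying an unreliable maneuver indefinitely, even if that succeeds with probability 1.

The second says that, on detecting a fire, the drone is committed to one particular response, around which ground crews can plan. The unnested formula $\mathsf P_{=1}\mathsf G(\mathit{fire}\to\mathsf F(\mathit{survey}\vee\mathit{relay}))$ is weaker, because it lets later chance events decide which response occurs.

## Solutions of Nested SPC MDPs

Under each of the three constraints in the Introduction, $V^*=1/(1-\gamma)$ and no valid policy attains it. We therefore keep the solution concept of SPC MDPs.

**Definition 2 (Epsilon-optimality).** *A policy is $\epsilon$-optimal if it is valid and $V^\pi\ge V^*-\epsilon$. It is optimal if this holds with $\epsilon=0$.*

Two intuitions guide the construction of such policies.

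1) *The only unbounded memory needed is the time.* In the example, deadlines and summable exit probabilities both depend on the step number alone.

**Definition 3 (Clocked policies).** *A clocked policy has finitely many memory states, updated deterministically. Its action distributions and memory updates may also depend on the step number.*

2) *Positive probability can be witnessed by a single branch.* This works if the branch eventually stays in a part of the tree where all nearby branches behave alike and together have positive measure. We mark the exits from such parts.

**Definition 4 (Alarms).** *Let some nodes of a policy's tree be marked as* alarms. *A branch is* quiet *if it contains finitely many alarms. Let $K_h$ be the set of branches through $h$ with no alarm strictly after $h$. The marking is* admissible *if almost every branch is quiet and $\Pr_h(K_h)>0$ for every node $h$.*

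## Policy Synthesis for Nested SPC MDPs

The algorithm has two stages. The first compiles the formula into a finite *arena* with one parity condition and one alarm bit. The second optimizes reward in the arena. We present the second stage first, after a normalization used by both.

**Binary Form.** Give the actions binary codes of equal positive length, and do the same for the states. Split each transition of $M$ into $D$ steps, in which the policy spells an action and then chance spells a successor, using the appropriate conditional probabilities.

Each resulting state $s$ has at most two successors $s\cdot0$ and $s\cdot1$. It is *controlled* if the policy chooses between two directions, and *random* otherwise. A set of directions is *legal* at a controlled state if it is nonempty, and at a random state if it is exactly the set of directions of positive probability.

The reward $r(s)$ is the original reward at the state where the action's code is complete, and 0 elsewhere. The factor $\beta(s)$ is $\gamma$ in the last of the $D$ layers, and 1 elsewhere. Mark the original states by a new proposition $o$, and recursively replace

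$$\mathsf X\chi\ \text{ by }\ \mathsf X(\neg o\,\mathsf U\,(o\wedge\chi)),\qquad \chi\,\mathsf U\,\chi'\ \text{ by }\ (o\to\chi)\,\mathsf U\,(o\wedge\chi').\tag{1}$$

Policy trees of the two models correspond one to one, with the same values and the same truth values at original nodes. Deterministic and clocked policies translate back to policies of the same kind. Both $|M|$ and $N$ grow polynomially. From now on we use this form, and time counts its steps.

**Definition 5 (Arena).** *An arena $\mathcal G$ is a finite set of* positions. *Each position $v$ has a state $s(v)$, a priority in $\{1,\dots,d\}$, an alarm bit, and a possibly empty set of* moves. *A move $m$ at $v$ assigns, to each direction $b$ in some legal set, a position $m(b)$ with state $s(v)\cdot b$. At least one of these positions must be a non-alarm. Some positions with state $s_0$ are* initial.

*An* annotation from $v$ *of a policy started in $s(v)$ is a map $\rho$ from nodes to positions that sends the root to $v$, such that $b\mapsto\rho(hb)$ is a move at $\rho(h)$ for every node $h$. It is* accepting *if every branch satisfies the parity condition and the alarms are admissible. A position is* winning *if some policy has an accepting annotation from it. The arena* accepts *the policies that have an accepting annotation from an initial position.*

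When our controllers use a two-direction move in a controlled state, they *prefer* one direction. At time $t$ they *deviate* to the other with probability

$$\omega_t=\eta/(t+2)^2,$$

where $0<\eta\le1$. Thus $\sum_t\omega_t<\eta$. This is a vanishing version of the $\omega$-policies used for SPC MDPs.

**Theorem 2 (Winning Positions).** *The set $W$ of winning positions can be computed in time $\mathrm{poly}(|\mathcal G|)2^{O(d)}$, together with a clocked controller that has $\mathrm{poly}(|\mathcal G|,d)$ memory states. Started in any $v\in W$ at any time that is a perfect square, with any $\eta\in(0,1]$, the controller generates a policy with an accepting annotation from $v$.*

Call a move *safe* if all its positions lie in $W$. For $v\in W$ and $s=s(v)$, consider the Bellman equation

$$\hat V(v)=r(s)+\beta(s)\max_{m\text{ safe at }v}\begin{cases}\max_b\hat V(m(b))&s\text{ controlled},\\ \sum_b p_s(b)\,\hat V(m(b))&s\text{ random},\end{cases}\tag{2}$$

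where $p_s(b)$ is the probability of direction $b$. A safe move is *tight* if it attains the outer maximum and, when $s$ is controlled, all its directions attain the inner one.

**Theorem 3 (Optimization in an Arena).** *Suppose that $W$ contains an initial position.*

*1. Equation (2) has a unique solution. It is rational and computable from $W$ in polynomial time. The supremum of $V^\pi$ over accepted policies is the maximum $V^{\mathcal G}$ of $\hat V$ over initial positions in $W$.*

*2. For each rational $\epsilon\in(0,1]$, an accepted clocked policy of value at least $V^{\mathcal G}-\epsilon$ can be built in polynomial time from the controller of Theorem 2. It has $\mathrm{poly}(|\mathcal G|,d)$ memory states.*

*3. Let $\mathcal G^{=}$ have positions $W$ and only the tight moves. An accepted policy attains $V^{\mathcal G}$ iff some initial $v\in W$ with $\hat V(v)=V^{\mathcal G}$ is winning in $\mathcal G^{=}$. In that case the controller for $\mathcal G^{=}$ attains it.*

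**Compiling Away Nested Constraints.** List the quantified subformulas of $\varphi$ as $\theta_1,\theta_2,\dots$, where $\theta_i$ is $\mathsf E\psi_i$ or $\mathsf P_{>0}\psi_i$. A *letter* assigns truth values to the atomic propositions and to the $\theta_i$. Each $\psi_i$ is then an LTL formula over letters, with a type set $Q_i$ and a function $\mathrm{pre}_i$ from Fact 1.

Given a letter $\lambda(h)$ at each node and a branch $w=h_0h_1\dots$, let $\tau_{i,n}(w)$ be the type of $\lambda(h_n)\lambda(h_{n+1})\dots$ for $\psi_i$. These functions are Borel, and

$$\tau_{i,n}(w)=\mathrm{pre}_i(\lambda(h_n),\tau_{i,n+1}(w)).\tag{3}$$

**Definition 6 (Certificate).** *A certificate for a policy consists of an admissible marking, letters $\lambda(h)$ that are correct on atomic propositions, and nonempty sets $B_i(h)\subseteq Q_i$, subject to the following conditions.*

- **(C1)** *If $g$ is a non-alarm child of $h$, then $\mathrm{pre}_i(\lambda(h),B_i(g))\subseteq B_i(h)$.*
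- **(C2)** *Let $w=h_0h_1\dots$ lie in $K_{h_n}$. If $q_k\in B_i(h_k)$ and $q_k=\mathrm{pre}_i(\lambda(h_k),q_{k+1})$ for all $k\ge n$, then $q_n=\tau_{i,n}(w)$.*
- **(C3)** *If $\theta_i=\mathsf E\psi_i$, then $\lambda(h)$ makes $\theta_i$ true iff the letters of some branch through $h$ satisfy $\psi_i$ from $h$ on. If $\theta_i=\mathsf P_{>0}\psi_i$, the same holds with "some quiet branch".*
- **(C4)** *The letter at the root makes $\varphi$ true.*

**Lemma 1.** *A policy is valid iff it has a certificate.*

Conditions (C1)–(C4) do not mention probabilities, so an ordinary tree automaton can check them. Probability enters only through admissibility.

**Theorem 4 (Reduction to an Arena).** *In time $\mathrm{poly}(|M|)2^{\mathrm{poly}(N)}$ one can build an arena with $\mathrm{poly}(N)$ priorities that accepts exactly the valid policies.*

**High-Level Algorithm Description.** Algorithm 1 combines the two stages.

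> **Algorithm 1: Nested SPC MDP Synthesis**
>
> 1. Put $\langle M,\varphi\rangle$ in binary form and build its arena $\mathcal G$ (Theorem 4).
> 2. Compute $W$ and its controller (Theorem 2). If $W$ has no initial position, report infeasibility.
> 3. Solve (2) by linear programming and output $V^*=V^{\mathcal G}$.
> 4. Apply Theorem 2 to $\mathcal G^{=}$. If an initial position of value $V^*$ wins there, return its controller.
> 5. Otherwise, report that no optimal policy exists and return the policy of Theorem 3(2).

**Theorem 5 (Existence and Computation of $\epsilon$-Optimal Clocked Policies).** *Let $\langle M,\varphi\rangle$ be a nested SPC MDP, with $M$ finite, rational and explicitly given, and let $N=|\varphi|2^\ell$. In time $\mathrm{poly}(|M|)2^{\mathrm{poly}(N)}$, Algorithm 1 decides feasibility. For a feasible instance, within the same time it computes the rational number $V^*$, decides whether an optimal policy exists, and returns an optimal clocked policy if so.*

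*For every rational $\epsilon\in(0,1]$, a feasible instance has a valid $\epsilon$-optimal clocked policy with $\mathrm{poly}(|M|)2^{\mathrm{poly}(N)}$ memory states, a bound independent of $\epsilon$. The algorithm finds one with an additional time factor polynomial in the bit length of $\epsilon$.*

*The same statements hold for the problem restricted to deterministic policies, after deleting the two-direction moves at controlled states.*

## Complexity Evaluation

We evaluate the algorithm against worst-case lower bounds. We report no experiments.

**Theorem 6.** *For nested SPC MDPs, the following problems are 2EXPTIME-complete: feasibility, feasibility with $V^*$ at least a given rational, and existence of an optimal policy. This remains true without $\mathsf E$ and $\mathsf A$. For every fixed positive bound on the width, the problems are EXPTIME-complete.*

**Corollary 1.** *Deciding whether a state formula holds in some countable labeled Markov chain is 2EXPTIME-complete. Here $\mathsf E$ ranges over the paths whose transitions all have positive probability.*

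The hardness results are inherited from earlier work. The upper bounds compare with the best ones known to us as follows.

| Problem | Earlier upper bound | This paper |
|---|---|---|
| Discounted optimization, four nested quantifiers | none | 2EXPTIME |
| Feasibility in MDPs, qualitative PCTL\* | 3EXPTIME (from Brázdil, Forejt, and Kučera 2008) | 2EXPTIME |
| Satisfiability, four nested quantifiers | 3NEXPTIME $\cap$ co-3NEXPTIME (Fournier and Gimbert 2018) | 2EXPTIME |

For plain SPC MDPs, the original construction remains smaller than ours and needs no clock.

## Conclusion

The existence theorem for SPC MDPs extends to arbitrary nestings of qualitative path quantifiers, provided that policies may read a clock. The exact value and the existence of an optimal policy can be determined as well. For a fixed constraint, all of this takes time polynomial in the MDP. In general, the problem lies in the same complexity class as qualitative planning for a single LTL formula. A natural next step is to find a practical algorithm that avoids the automaton construction of Fact 2.

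## Complementary Proofs

### Proof of Theorem 1

The SPC constraints $fU^\infty_{=1}g$ and $fU^\infty_{=0}g$ are $\mathsf P_{=1}(f\,\mathsf U\,g)$ and $\neg\mathsf P_{>0}(f\,\mathsf U\,g)$. A list of constraints becomes their conjunction.

For part 2, take the MDP of the Introduction with $\varphi=\mathsf P_{>0}\mathsf G(\neg\mathit{done}\wedge\mathsf{EX}\,\mathit{done})$. Let $e_t$ be the probability of exiting after staying $t$ times. The policy is valid iff all $e_t$ lie in $(0,1)$ and $\sum_te_t<\infty$. Such sequences exist, and each takes infinitely many values. ∎

### Proof of Theorem 2

A *lifted position* is a pair $(v,c)$ with $c\in\{0,\dots,d\}$. It has the priority and alarm bit of $v$. The coordinate $c$ will record the top priority seen since the last restart.

An *option* at $(v,c)$ is a move $m$ at $v$, together with a preferred direction of $m$ if $s(v)$ is controlled. Its successor in direction $b$ is $(m(b),c')$, where $c'$ is the larger of $c$ and the priority of $m(b)$. Its *main edges* go to the preferred successor at a controlled state, and to all successors at a random state. For a set $Y$ of lifted positions, a *$Y$-option* is one whose successors all lie in $Y$.

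A *plan on $Y$* chooses a $Y$-option at each element of $Y$, so that its graph of main edges has two properties:

- **(P1)** Every bottom strongly connected component has no alarms and has even top priority.
- **(P2)** From each $x\in Y$, some path reaches a bottom component with no alarm after $x$.

A *good component* of $Y$ is a nonempty set $C\subseteq Y$ with no alarms and even top priority, equipped with a nonempty set of $Y$-options at each element, whose main edges stay in $C$ and make it strongly connected. An element $x$ is *supported in $Y$* if a possibly empty path along main edges of $Y$-options leads from $x$ to a good component, with no alarm after $x$.

**Lemma 2.** *A set $Y$ has a plan iff all its elements are supported in $Y$. Every set of lifted positions has a largest subset with a plan. This subset and a plan on it can be computed in polynomial time.*

*Proof.* The bottom components of a plan are good, so (P2) gives one direction.

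Conversely, let $C_1,C_2,\dots$ be good components whose union $\Gamma$ contains every good component. Fix an element $z_j$ of top priority in each $C_j$. At $x\in\Gamma$, let $j$ be the least index with $x\in C_j$. Choose an option of $C_j$ with a main edge that decreases the distance to $z_j$ within $C_j$, or any option of $C_j$ if $x=z_j$. At $x\notin\Gamma$, choose the first option of a shortest supporting path.

Every element now has a main path to $\Gamma$ with no later alarm. The set $\Gamma$ has no alarms and is closed under main edges. Hence all bottom components lie in $\Gamma$, and (P2) holds. The least index $j$ does not increase along main edges, so it is constant on a bottom component. That component lies in $C_j$ and contains $z_j$, which gives (P1).

To find the $C_j$, regard the $Y$-options as MDP actions that follow main edges. For each even $e$, compute the maximal end components among the non-alarm elements of priority at most $e$, and keep those in which $e$ occurs. This takes polynomial time (de Alfaro 1997). The resulting components are good and cover all good components.

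Finally, an element supported in a set is supported in every superset. Repeatedly deleting unsupported elements therefore yields the largest subset with a plan. ∎

Call a set $J$ of lifted positions with positive second coordinates an *offer at $v$* if some $Y$ with $(v,0)\in Y\subseteq J\cup\{(v,0)\}$ has a plan. Offers are nonempty and closed under enlargement. By Lemma 2 they can be recognized in polynomial time.

In the *restart game*, Eve chooses an offer $J$ at the current position, and loses if there is none. Adam chooses $(v',c)\in J$. The priority $c$ is emitted and play continues from $v'$. Eve wins an infinite play if the emitted priorities satisfy the parity condition.

**Lemma 3.** *Eve wins the restart game from every winning position.*

*Proof.* Let $\rho$ be an accepting annotation from $v$. Label each node $g$ by $(\rho(g),c)$, where $c$ is the top priority on the path to $g$, root excluded. The root gets $(v,0)$. Let $Y$ be the set of labels. We show that $Y$ has a plan.

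Each transition of a branch uses a $Y$-option: take the move given by $\rho$, and at controlled states regard the direction actually taken as preferred. On almost every branch, an option used infinitely often is followed infinitely often by each of its main edges. This is trivial at controlled states, and follows from the conditional Borel–Cantelli lemma at random states. On such a branch, the recurring labels and options are closed under main edges and strongly connected.

For any node $h$ we can pick such a branch in $K_h$, since $\Pr_h(K_h)>0$. Its recurring labels contain no alarm, and their top priority is even because $\rho$ is accepting. They form a good component, and the branch shows that the label of $h$ is supported. By Lemma 2, $Y\setminus\{(v,0)\}$ is an offer at $v$.

Eve plays this offer. When Adam chooses a label, she moves to a node with that label and repeats the construction in its subtree, which is again accepting. The emitted priorities are the maxima of consecutive nonempty segments of one branch of $\rho$. They therefore satisfy the parity condition. ∎

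**Lemma 4.** *Eve's winning region and a positional winning strategy on it can be computed in time $\mathrm{poly}(|\mathcal G|)2^{O(d)}$.*

*Proof.* There can be exponentially many offers, so we avoid listing them. Take $\mathbb L$ from Fact 3, with $n$ the number of positions, and add a greatest element $\top$. For a map $\mu$ from positions to $\mathbb L\cup\{\top\}$ and for $\mu(v)\ne\top$, put

$$J_\mu(v)=\{(v',c):\mu(v')\ne\top,\ \mu(v)\succ_c\mu(v')\}.$$

Start with $\mu$ equal to the least element everywhere. While some $v$ has $\mu(v)\neq\top$ and $J_\mu(v)$ is not an offer at $v$, advance $\mu(v)$ to the next element. There are at most $n|\mathbb L|$ advances. At termination, $v\mapsto J_\mu(v)$ wins on $\{v:\mu(v)\ne\top\}$ by Fact 3.

It remains to show that this set is Eve's whole winning region. Apply Fact 3 to the graph of a positional winning strategy on that region, obtaining a map $\mu^*$. Extend it by $\top$ elsewhere. Suppose $\mu\le\mu^*$ and $\mu(v)=\mu^*(v)\ne\top$. By monotonicity of $\succ_c$, the set $J_\mu(v)$ contains that strategy's offer at $v$, so $\mu(v)$ is not advanced. Hence $\mu\le\mu^*$ holds throughout. ∎

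**The controller.** For each $u$ in Eve's winning region, fix a plan witnessing her positional offer at $u$. *Window $k$* consists of the $2k+1$ times $k^2+1,\dots,(k+1)^2$.

The controller stores an anchor $u$ and a current lifted position. It uses the option chosen by the plan of $u$, deviating with probability $\omega_t$ when a non-preferred direction is present. To *restart* at $(v,c)$ is to make $v$ the anchor and replace $(v,c)$ by $(v,0)$. The start counts as a restart. On arriving at time $(k+1)^2$, the controller restarts iff the top priority in window $k$ is odd and there was no restart at time $k^2$. This rule needs one more stored priority and one bit.

At each restart after the first, $(v,c)$ belongs to Eve's offer at the old anchor. Thus anchors stay in her winning region. Every direction of a chosen move has positive probability, so the controller generates a policy and an annotation. We check the three requirements for acceptance.

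*Every branch satisfies the parity condition.* If the branch has finitely many restarts, then all late windows have even top priority. If it has infinitely many, the pairs $(v,c)$ at its restarts form a play of Eve's winning strategy. The numbers $c$ are the maxima of consecutive segments of the branch. In both cases the largest recurring priority is even.

*Almost every branch is quiet.* Let $\hat n$ be the number of lifted positions and $p$ the least positive probability at a random state. Put $\kappa=p^{\hat n}/2$. Without deviations and restarts, a plan defines a finite Markov chain. From anywhere, this chain enters a bottom component within $\hat n$ steps with probability at least $\kappa$. Inside one, it visits the component's top priority during the next $\hat n$ steps with probability at least $\kappa$.

Call the continuation after a restart at time $k^2$ *regular* if it never deviates, is in a bottom component by time $(k+1)^2$, and visits that component's top priority in every window $j>k$. A regular continuation has no further restart, since time $(k+1)^2$ is exempt and later windows have even top priority by (P1).

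Couple the controller with the plan's chain and with independent coins of biases $\omega_t$. A union bound shows that the continuation fails to be regular with probability at most

$$\delta_k=\sum_{t\ge k^2}\omega_t+\sum_{j\ge k}(1-\kappa)^{\lfloor(2j+1)/\hat n\rfloor}.$$

As $\delta_k\to0$, we can fix $k_0$ such that $\delta_k\le1/2$ and $2k+1\ge\hat n$ for all $k\ge k_0$.

Each restart from time $k_0^2$ on is the last with conditional probability at least $1/2$. So almost surely there are finitely many restarts. Since $\sum_t\omega_t<\infty$, there are almost surely finitely many deviations too. After any fixed node, the probability of never restarting, never deviating and never entering a bottom component is 0. There are countably many nodes, so almost every branch eventually stays in a bottom component. By (P1) it is quiet.

*Every node $h$ has $\Pr_h(K_h)>0$.* Let $T_h$ consist of $h$ and the descendants reached from it with no alarm after $h$.

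Suppose first that some node of $T_h$ is a restart at a time $k^2\ge k_0^2$. From that node, follow a shortest path given by (P2). It has fewer than $\hat n$ edges, so it ends before time $(k+1)^2$, and it has positive probability. Conditioned on it, the same union bound makes the continuation regular with probability at least $1/2$. All these branches lie in $K_h$.

Otherwise, no node of $T_h$ from time $k_0^2$ on is a restart. Every move has a non-alarm successor, so $T_h$ contains a node at such a time. From that node, follow a path given by (P2) and never deviate afterwards. By induction, all nodes visited lie in $T_h$, so no restart interrupts the plan. This event has positive probability because $\prod_t(1-\omega_t)>0$, and its branches lie in $K_h$.

Thus every position in Eve's winning region is winning. By Lemma 3 that region equals $W$, and Lemmas 2 and 4 give the time bound. ∎

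### Proof of Theorem 3

Subtrees of accepting annotations are accepting. Hence such annotations use only safe moves, and every position in $W$ has a safe move.

Conversely, an annotation is accepting if all its subtrees at some fixed depth are. Parity and quietness ignore finite prefixes. Also, from any shallower node $h$ one can reach that depth through non-alarm children, which gives $\Pr_h(K_h)>0$.

*Solving the equation.* Any $D$ consecutive steps include exactly one factor $\gamma$. So the $D$-th iterate of the monotone operator in (2) is a $\gamma$-contraction, and (2) has a unique solution. It is the least solution of the linear inequalities obtained by replacing $=$ with $\ge$. Linear programming finds it in polynomial time.

*Upper bound.* Let $\rho$ annotate $\pi$ from an initial $v\in W$ using safe moves. For a node $h$ with state $s$, put

$$\Delta(h)=\hat V(\rho(h))-r(s)-\beta(s)\sum_b\Pr\nolimits_h(hb)\,\hat V(\rho(hb))\ \ge0.$$

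Since $\hat V$ is bounded, telescoping gives

$$\hat V(v)-V^\pi=\sum_h\Pr(h)\,\gamma^{\lfloor|h|/D\rfloor}\Delta(h),\tag{4}$$

where $|h|$ is the depth of $h$. Hence every accepted policy has $V^\pi\le V^{\mathcal G}$.

*Approaching the bound.* Start in an initial $v\in W$ with $\hat V(v)=V^{\mathcal G}$. At each position of $W$, fix a safe move that attains the maximum in (2), and prefer a maximizing direction if the state is controlled. The *greedy* policy tracks positions through these moves and never deviates. It need not be accepted, but the same telescoping shows that its value is $V^{\mathcal G}$.

Let $L=1+(\mathcal R_{\max}-\mathcal R_{\min})/(1-\gamma)$ and $\eta=\epsilon/(2L)$. Let $H$ be the least perfect square with

$$H\ge D\,\lceil1/(1-\gamma)\rceil\,\lceil\log_2(2L/\epsilon)\rceil.$$

Both $\eta$ and $H$ have polynomial bit length. Before time $H$, use the greedy moves, deviating with probability $\omega_t$ where a non-preferred direction is present. At time $H$, start the controller of Theorem 2 in the current position, which lies in $W$. All subtrees at depth $H$ are accepting, so this clocked policy is accepted.

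It can be coupled to agree with the greedy policy until time $H$, except with probability at most $\eta$. The discounted returns of two executions differ by at most $L$, and by at most $L\gamma^{\lfloor H/D\rfloor}$ if they agree until time $H$. Since $\gamma^{1/(1-\gamma)}\le1/2$, the loss is at most $L\eta+L\gamma^{\lfloor H/D\rfloor}\le\epsilon$. This proves parts 1 and 2.

*Attainment.* Every direction of the move used at $h$ has positive probability. So $\Delta(h)=0$ iff that move is tight. All coefficients in (4) are positive. Thus a policy with an accepting annotation from an initial $v$ has value $V^{\mathcal G}$ iff $\hat V(v)=V^{\mathcal G}$ and the annotation uses only tight moves. Applying Theorem 2 to $\mathcal G^{=}$, with start time 0, proves part 3. ∎

### Proof of Lemma 1

Both directions rest on the following statement.

**Lemma 5.** *Suppose that an admissible marking, letters $\lambda$, and nonempty sets $B_i$ satisfy (C1) and (C2). Let $h$ have depth $n$, and let $q\in Q_i$. Then $\Pr_h(\tau_{i,n}=q)>0$ iff some quiet branch $w$ through $h$ has $\tau_{i,n}(w)=q$.*

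*Proof.* The forward direction holds because almost every branch is quiet. For the converse we drop the index $i$.

Consider any branch $w=h_0h_1\dots$ and any $j$ with $w\in K_{h_j}$. For $k\ge j$, let $I_k$ be the image of $B(h_k)$ under

$$\mathrm{pre}(\lambda(h_j),\cdot)\circ\dots\circ\mathrm{pre}(\lambda(h_{k-1}),\cdot).$$

These finite sets are nonempty, and by (C1) they decrease from $I_j=B(h_j)$. By (C1) again, an element of their intersection begins arbitrarily long finite sequences of the kind described in (C2). By König's lemma it begins an infinite one, so it equals $\tau_j(w)$. Therefore

$$\tau_j(w)\in B(h_j),\qquad\text{and}\qquad I_k=\{\tau_j(w)\}\text{ for all large }k.\tag{5}$$

Now let $w$ be a quiet branch through $h=h_n$ with $\tau_n(w)=q$. Choose $j\ge n$ with $w\in K_{h_j}$, and then $k\ge j$ with $I_k=\{\tau_j(w)\}$.

Take any $w'\in K_{h_k}$. The first part of (5), applied to $w'$ at depth $k$, gives $\tau_k(w')\in B(h_k)$. Since $w'$ agrees with $w$ up to $h_k$, recurrence (3) gives $\tau_j(w')=\tau_j(w)$, and then $\tau_n(w')=q$. Finally, $\Pr_h(K_{h_k})>0$ by admissibility. ∎

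*A certificate implies validity.* We show by induction on nesting that $\lambda$ gives each $\theta_i$ its actual truth value at every node. If this holds for the quantified subformulas inside $\psi_i$, then a branch satisfies $\psi_i$ iff its letters do. For $\mathsf E\psi_i$, the claim is now (C3). For $\mathsf P_{>0}\psi_i$, it follows from (C3) and Lemma 5, because the type determines the truth of $\psi_i$. Condition (C4) then gives validity.

*Validity implies a certificate.* Let $\lambda$ record the actual truth values. For each node $g$, apply Lusin's theorem under $\Pr_g$ to the countably many functions $\tau_{i,n}$, with errors summing to at most $1/2$. This gives a closed set $L_g$ of branches through $g$, with $\Pr_g(L_g)\ge1/2$, on which every $\tau_{i,n}$ is continuous.

Remove from $L_g$ every cylinder that meets it in a null set. What remains is closed and has the same measure. It also has positive measure in every cylinder that it meets.

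Define the alarms from the root down. The root is an alarm. Any other node $h$ is an alarm iff no branch of $L_g$ passes through $h$, where $g$ is the last alarm strictly before $h$.

Let $g$ be the last alarm at or before a node $h$. We claim that

$$K_h=\{w\in L_g:w\text{ passes through }h\}.\tag{6}$$

A branch of $L_g$ meets no alarm after $g$, by induction along it. Conversely, every node of a branch in $K_h$ lies on some branch of $L_g$, so that branch belongs to the closed set $L_g$.

The right side of (6) is nonempty by the definition of alarms, so $\Pr_h(K_h)>0$. Each alarm is the last with conditional probability at least $1/2$, so almost every branch is quiet. The marking is therefore admissible. By (6), every $\tau_{i,n}$ is continuous on every $K_h$.

Put $B_i(h)=\{\tau_{i,|h|}(w):w\in K_h\}$. A non-alarm child $g$ of $h$ has $K_g\subseteq K_h$, so (3) gives (C1).

For (C2), take $w$ and $(q_k)$ as in that condition. For each $k\ge n$, choose $w^k\in K_{h_k}\subseteq K_{h_n}$ with $\tau_{i,k}(w^k)=q_k$. By (3), $\tau_{i,n}(w^k)=q_n$. The branches $w^k$ converge to $w$, so continuity on $K_{h_n}$ gives $\tau_{i,n}(w)=q_n$.

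Since $\lambda$ records the actual truth values, Lemma 5 now gives (C3), and validity gives (C4). ∎

### Proof of Theorem 4

Label each node with its set of directions, its letter, its alarm bit and its sets $B_i$. There are $2^{\mathrm{poly}(N)}$ labels.

Conditions (C2) and (C3) are conjunctions of $\mathrm{poly}(N)$ rules of the following form: at every node whose label has a given property, some branch (or no branch) from that node is accepted by a given nondeterministic Büchi word automaton.

- For (C3), use the automata of Fact 1 for the types that make $\psi_i$ true. For $\mathsf P_{>0}\psi_i$, also guess a point after which no alarm occurs.
- For (C2), use one prohibition for each $i$ and each pair $q\ne q'$ in $Q_i$. Its automaton checks that there is no alarm after the first node. It guesses a sequence as in (C2) that starts with $q$. In parallel, it checks by Fact 1 that the word has type $q'$.

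Each of these automata has $\mathrm{poly}(N)$ states. In particular, the sets $B_i$ are read from the labels and are never stored.

An alternating parity automaton with $\mathrm{poly}(N)$ states checks all the rules. It visits every node. There it runs each required word automaton along a guessed branch, and the dual of each prohibited one along all branches. Convert it to a nondeterministic automaton by Fact 2.

A position consists of a state $s$, a label, and a state of this automaton. The label's directions must be legal at $s$, and its letter must agree with $s$ on atomic propositions. The priority comes from the automaton state, and the alarm bit from the label.

A move assigns, to each direction $b$ of the label, a position with state $s\cdot b$. We require that the automaton states form a transition on the label, that (C1) holds, and that some successor is a non-alarm. Initial positions have state $s_0$, an initial automaton state, and a letter satisfying (C4). Moves have at most two successors, so the arena has size $\mathrm{poly}(|M|)2^{\mathrm{poly}(N)}$.

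Under an admissible marking, every node has a non-alarm child. An accepting annotation from an initial position is therefore exactly a certificate together with an accepting run of the automaton. Lemma 1 completes the proof. ∎

### Proof of Theorem 5

By Theorem 4, the accepted policies are the valid ones. Apply Theorems 2 and 3 with $|\mathcal G|=\mathrm{poly}(|M|)2^{\mathrm{poly}(N)}$ and $d=\mathrm{poly}(N)$, and translate the resulting policy back from binary form. If the two-direction moves at controlled states are deleted, the arena accepts exactly the valid deterministic policies, and the same theorems apply. ∎

### Proof of Theorem 6

The upper bounds follow from Theorem 5, since $N\le2^{O(|\varphi|)}$ in general and $N=O(|\varphi|)$ for bounded width.

When all rewards and the threshold are 0, the three problems coincide. Deciding whether all policies of an MDP satisfy an LTL formula $\psi$ almost surely is 2EXPTIME-complete (Courcoubetis and Yannakakis 1995). Its complement is feasibility of $\mathsf P_{>0}\neg\psi$. Feasibility for qualitative PCTL, whose formulas have width at most 1, is EXPTIME-complete (Brázdil, Forejt, and Kučera 2008). ∎

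### Proof of Corollary 1

Build an MDP with one state for each truth assignment to the atomic propositions, and mark these states by a fresh proposition $o$. Add an unmarked *hub*. Each marked state leads to the hub, and the hub has a deterministic action to every state, itself included.

Obtain $\varphi'$ from $\varphi$ by applying (1) and then replacing each $\mathsf E\psi$ by $\mathsf E(\mathsf{GF}o\wedge\psi)$. We claim that $\varphi$ is satisfiable iff $\varphi'\wedge\mathsf P_{=1}\mathsf{GF}o$ is feasible from some marked state.

Under a valid policy, the marked nodes form a countable Markov chain. Its paths correspond to the branches satisfying $\mathsf{GF}o$, with the same measure. By induction on formulas, this chain satisfies $\varphi$.

Conversely, take a countable chain that satisfies $\varphi$. Enumerate the successors of its current state as $x_1,x_2,\dots$, with positive probabilities $p_1,p_2,\dots$. At the $j$-th consecutive visit to the hub, go to the assignment of $x_j$ with probability $p_j/\sum_{k\ge j}p_k$, and otherwise stay. The history identifies the simulated state. The marked nodes form the unfolding of the chain, so the policy is valid.

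The MDP has size $2^{O(|\varphi|)}$, so Theorem 5 gives a doubly exponential bound. For hardness, satisfiability of CTL\* is 2EXPTIME-hard (Vardi and Stockmeyer 1985). A satisfiable CTL\* formula has a countable model, which becomes a Markov chain when its edges are given positive probabilities. ∎

## References

Almagor, S.; Kupferman, O.; and Velner, Y. 2016. Minimizing expected cost under hard Boolean constraints, with applications to quantitative synthesis. In *CONCUR*.

Berthon, R.; Guha, S.; and Raskin, J.-F. 2020. Mixing probabilistic and non-probabilistic objectives in Markov decision processes. In *LICS*. arXiv:2004.13789.

Berthon, R.; Randour, M.; and Raskin, J.-F. 2017. Threshold constraints with guarantees for parity objectives in Markov decision processes. In *ICALP*.

Bojańczyk, M.; Gimbert, H.; and Kelmendi, E. 2017. Emptiness of zero automata is decidable. In *ICALP*. arXiv:1702.06858.

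Brázdil, T.; Brožek, V.; Forejt, V.; and Kučera, A. 2006. Stochastic games with branching-time winning objectives. In *LICS*.

Brázdil, T.; Forejt, V.; and Kučera, A. 2008. Controller synthesis and verification for Markov decision processes with qualitative branching time objectives. In *ICALP*.

Courcoubetis, C., and Yannakakis, M. 1995. The complexity of probabilistic verification. *Journal of the ACM* 42(4):857–907.

de Alfaro, L. 1997. *Formal Verification of Probabilistic Systems*. Ph.D. thesis, Stanford University.

Emerson, E. A., and Jutla, C. S. 1991. Tree automata, mu-calculus and determinacy. In *FOCS*.

Fournier, P., and Gimbert, H. 2018. Alternating nonzero automata. In *CONCUR*. arXiv:1802.04067.

Hahn, E. M.; Perez, M.; Schewe, S.; Somenzi, F.; Trivedi, A.; and Wojtczak, D. 2024. Omega-regular decision processes. In *AAAI*.

Jurdziński, M., and Lazić, R. 2017. Succinct progress measures for solving parity games. In *LICS*.

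Kalagarla, K. C.; Jain, R.; and Nuzzo, P. 2020. Synthesis of discounted-reward optimal policies for Markov decision processes under linear temporal logic specifications. arXiv:2011.00632.

Muller, D. E., and Schupp, P. E. 1995. Simulating alternating tree automata by nondeterministic automata: New results and new proofs of the theorems of Rabin, McNaughton and Safra. *Theoretical Computer Science* 141:69–107.

Savas, Y.; Verginis, C. K.; Hibbard, M.; and Topcu, U. 2021. On minimizing total discounted cost in MDPs subject to reachability constraints. arXiv:2103.09295.

Sprauel, J.; Teichteil-Königsbuch, F.; and Kolobov, A. 2014. Saturated path-constrained MDP: Planning under uncertainty and deterministic model-checking constraints. In *AAAI*.

Vardi, M. Y., and Stockmeyer, L. 1985. Improved upper and lower bounds for modal logics of programs. In *STOC*.

Vardi, M. Y., and Wolper, P. 1994. Reasoning about infinite computations. *Information and Computation* 115(1):1–37.

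Yamauchi, T., and Tei, K. 2026. Attaining optimal values under sure constraints. arXiv:2611.09244.
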